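# When Can Distances Be Recovered from Noisy High-Dimensional Data? The Optimal Resolution for Arbitrary Ground Truths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dense noise of variance $\sigma^2$ in $d$ dimensions makes observed distances blind to structure below the scale $\sigma d^{1/4}$. This tells us when the observed distances fail, but not when the ground truth is lost. We determine the scale at which it is lost. A single estimator recovers all distances among $n$ arbitrary ground truth points. Its error at a point is of order $\sigma\sqrt{\log n}+\min_m\{r(m)+\sigma(d\log n/m)^{1/4}\}$, where $r(m)$ is the radius that holds $m$ ground truth points. Having $m$ true neighbors thus divides the dimension of the noise by $m$, even when the observed distances cannot identify them. No manifold, rank, density or cluster assumption is needed. For Gaussian noise, this estimator is minimax optimal, up to absolute constants, on *every* class of ground truths that is closed under relabeling and shrinking distances. For $d\ge n$ we also give a trade-off between running time and resolution, with PCA at its polynomial-time end. A lower bound for low-degree polynomials matches it up to a logarithmic factor.

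## 1 Introduction

**Motivation.** Vandaele, Kang, De Bie and Saeys (2022) call the distances in a noisy data set $Y=X+N$ meaningful when they reproduce the neighborhood relations of the ground truth $X$. They located the transition for three points with bounded coordinate differences. An observed comparison is asymptotically a coin flip if the two squared distances differ by $o(\sqrt d)$, and it is asymptotically correct if they differ by much more than $\sqrt d$. In their experiments, several dimensionality reductions broke down at this same phase shift, although some did better with more data points. They left open why this happens, and how an algorithm could exploit their analysis.

Behind these observations lies a basic question. *When can the true neighbors be recovered by any method at all, if it may use the entire data set?*

Up to constants, the answer is that a scale $r\gtrsim\sigma\sqrt{\log n}$ can be resolved around a point when

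$$r^4\times\#\{\text{ground truth points within distance } r\}\ \gtrsim\ \sigma^4 d\log n .$$

The known phase shift is the case in which the count is bounded. The difficulty in proving sufficiency is a circularity. Averaging true neighbors would reduce the noise, but they are what we are looking for, and below the phase shift the observed distances do not reveal them. Moreover, the remaining points may be placed in any way.

**Related Work.** The threshold $\sigma d^{1/4}$ also appears in Abdullah et al. (2014). Methods that go below it rely on global structure. Kannan, Shin and Woodruff (2026) assume a low-dimensional subspace with a sufficiently large least singular value, and Peterfreund and Gavish (2021) treat low-rank multidimensional scaling. Shen et al. (2025) analyze local averaging on smooth manifolds whose reach is at least comparable to the length of the noise.

Li, Kluger and Landa (2025) remove the bias caused by unequal noise levels, but keep the fluctuation of order $\sigma^2\sqrt d$. Huang, Jiradilok and Mossel (2026) handle general metric spaces in a different model, where the noise acts on pairs instead of points.

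The closest results concern Gaussian mixtures. Ndaoud (2022) found the recovery threshold for two clusters. Even, Giraud and Verzelen (2024) showed that the optimal squared separation for $K$ balanced clusters has order $\sigma^2(\log n+\sqrt{dK\log n/n})$, and gave low-degree evidence for a computational gap. Our formula reduces to theirs in that case. We are not aware of an earlier result of this kind for arbitrary point sets.

Our estimator borrows from exponential weighting (Leung and Barron, 2006) and from the EM update for mixing weights (Laird, 1978). Its analysis adapts the potential argument for specialist experts (Freund et al., 1997). Our hard instances are sparse PCA instances (Berthet and Rigollet, 2013), and the low-degree calculation follows the method of Ding et al. (2024).

**Contributions.**

- We give a pointwise error bound for all distances that holds for every ground truth (Theorem 2.1 and Corollary 2.2).
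- We prove a converse for every ground truth shape and every method. This yields one formula for the minimax error of every class closed under contraction (Theorem 2.4 and Corollary 2.5).
- We quantify the resolution available under a computational budget (Theorem 2.7).
- We derive how the phase shift moves with the data size, and the minimax rates for smooth trajectories and manifolds (Section 3).

## 2 Quantifying the Resolution of Noisy High-Dimensional Data

Section 2.1 shows what can be recovered, Section 2.2 what cannot, and Section 2.3 what can be recovered quickly. The main proofs are in Appendix A.

### 2.1 When Neighbors Can Be Recovered: an Estimator for Every Ground Truth

We work in the following setting.

- The ground truth $X\in\mathbb R^{n\times d}$, $n\ge3$, is arbitrary and has rows $x_1,\dots,x_n$. We write $\delta_{ij}=\|x_i-x_j\|$.
- We observe $Y=X+N$, with rows $y_i=x_i+\xi_i$. The entries of $N$ are independent and centered, have variance $\sigma^2$, and satisfy $\mathbb Ee^{tN_{ak}}\le e^{\kappa^2\sigma^2t^2/2}$ for all $t$. Both $\sigma$ and $\kappa$ are known. Gaussian and uniform noise have $\kappa=1$.
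- Unless stated otherwise, the positive constants $C,c$ depend only on $\kappa$. Estimators may be randomized.

The first result says that a chord $x_i-x_j$ can be measured accurately whenever the rest of the data contains many approximate copies of it. We need not know where these copies are.

Fix a finite set $\mathcal W\subset\mathbb R^n$ of *stencils* that contains $0$ and all differences $e_a-e_b$ of basis vectors. Put $B=\max_{w\in\mathcal W}\|w\|$ and $L=\log|\mathcal W|$. A stencil $w$ is an *$r$-copy* of the pair $(i,j)$ if

$$\|X^\top w-(x_i-x_j)\|\le r.$$

For an integer $m\ge2$, keep each index outside $\{i,j\}$ independently with probability $1/m$. Let $R_{ij}(m)$ be the least $r$ such that, with probability at least $7/8$, the kept indices support an $r$-copy. Set $R_{ij}(1)=0$.

**Theorem 2.1.** *Let*

$$\tau_{ij}=\min_{1\le m\le n}\Big\{R_{ij}(m)^2+\sigma^2B^2\Big(\sqrt{dL/m}+L\Big)\Big\}.$$

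*There is an estimator $\widehat D$, depending only on $Y,\sigma,\kappa,\mathcal W$, such that for every $X$, with probability at least $1-n^{-3}$, all $i\ne j$ satisfy*

$$-C\tau_{ij}\ \le\ \widehat D_{ij}-\delta_{ij}^2-2\langle x_i-x_j,\ \xi_i-\xi_j\rangle\ \le\ 0. \tag{1}$$

The estimator compares $y_i-y_j$ with averages of about $m$ observed stencils. There are $e^{O(mL)}$ such averages. Choosing the best one directly would overfit the noise of $y_i-y_j$ and cancel the whole gain. We instead learn a distribution on the averages from about $m$ fresh batches of data. In each batch, every stencil updates the distribution as if it were a true copy, and the results are averaged. This spreads the cost $mL$ of the search over $m$ steps, so the query pays only $O(L)$.

The simplest copies are chords between true neighbors. Let $r_i(m)$ be the least radius of a closed ball around $x_i$ that holds at least $m$ rows of $X$, including $x_i$ itself. Define the *resolution* at $x_i$ and the resolution of $X$ by

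$$\rho_i=\sigma\sqrt{\log n}+\min_{1\le m\le n}\Big\{r_i(m)+\sigma\Big(\frac{d\log n}{m}\Big)^{1/4}\Big\},\qquad \rho(X)=\min\Big\{\operatorname{diam}X,\ \max_i\rho_i\Big\}. \tag{2}$$

**Corollary 2.2.** *There is an estimator $\hat\delta\ge0$, depending only on $Y,\sigma,\kappa$, such that for every $X$, with probability at least $1-n^{-2}$,*

$$\delta_{ij}-C(\rho_i+\rho_j)\le\hat\delta_{ij}\le\delta_{ij}\qquad\text{for all }i\ne j.$$

*In particular, $\max_{i\ne j}|\hat\delta_{ij}-\delta_{ij}|\le C\rho(X)$ on this event.*

**Remark 2.3.**

1. The estimator correctly decides which of $x_j,x_l$ is closer to $x_i$ whenever the *gap* $|\delta_{ij}-\delta_{il}|$ exceeds $C(\rho_i+\rho_j+\rho_l)$. Points elsewhere cannot spoil this, since they enter only through $\log n$.
2. In $\widehat D_{il}-\widehat D_{ij}$, the linear terms of (1) have variance $8\sigma^2(\delta_{ij}^2+\delta_{il}^2-\langle x_i-x_j,x_i-x_l\rangle)$. This is exactly the dimension-free part of the variance in Theorem 2.1 of Vandaele et al. Their other part, $2d(\mu_4'+3\sigma^4)$, causes the phase shift. It is replaced here by a remainder of order $\tau_{ij}+\tau_{il}$.

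### 2.2 When Neighbors Stay Random: a Converse for Every Method

No lower bound can hold for a single $X$, because a method could have its distances built in. We therefore allow the ground truth to be relabeled and shrunk. Call $X'\in\mathbb R^{n\times d}$ a *contraction* of $X$ if, for some permutation $\pi$,

$$\|x'_a-x'_b\|\le\|x_{\pi(a)}-x_{\pi(b)}\|\qquad\text{for all }a,b.$$

In that case $\rho(X')\le\rho(X)$.

A *method* is any randomized rule that sees $Y$ and answers every question of the form "which of $x_j,x_l$ is closer to $x_i$?".

**Theorem 2.4.** *Let the noise be Gaussian and let $\operatorname{diam}X>0$. For every method, even one designed with knowledge of $X$, there is a contraction $X'$ of $X$ with the following property. Given $X'+N$, with probability at least $1/3$ the method wrongly answers some question whose gap in $X'$ is at least $\rho(X)/50$.*

For a class $\mathcal X\subset\mathbb R^{n\times d}$, define the *minimax error* $e(\mathcal X)$ as follows. It is the infimum of all $t$ for which some estimator has $\max_{i\ne j}|\hat\delta_{ij}-\delta_{ij}|\le t$ with probability at least $3/4$, for every $X\in\mathcal X$.

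**Corollary 2.5.** *For Gaussian noise and every nonempty class $\mathcal X$ closed under contraction,*

$$\tfrac1{100}\sup_{X\in\mathcal X}\rho(X)\ \le\ e(\mathcal X)\ \le\ C\sup_{X\in\mathcal X}\rho(X),$$

*where $C$ is absolute. One estimator attains the upper bound for all such classes simultaneously.*

*Proof.* The upper bound is Corollary 2.2. An estimator with error below $\rho(X)/100$ answers all questions of gap at least $\rho(X)/50$ correctly, so Theorem 2.4 gives the lower bound. ∎

Any class described by upper bounds on distances between unlabeled points is closed under contraction. Examples are trajectories and branching trees with bounded steps, Lipschitz images of grids, and clusters with prescribed sizes and bounded diameters.

**Remark 2.6.** The converse needs an assumption on the noise law. Let the noise be uniform on $[-\frac12,\frac12]$, let $U$ be a difference of two noise entries, and put $g(t)=\lfloor t\rfloor(\lfloor t\rfloor+1)$. The function $h(\theta)=\mathbb Eg(\theta+U)$ satisfies $h(0)=h'(0)=0$ and

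$$h''(\theta)=g(\theta+1)-2g(\theta)+g(\theta-1)=2.$$

Hence $h(\theta)=\theta^2$, an identity of the kind used in dithered quantization (Schuchman, 1964). Almost surely, $0\le g(\theta+U)\le2$ for $|\theta|\le1$, and $|g(\theta+U)-\theta^2|\le C|\theta|$ otherwise. So $\sum_k g(Y_{ik}-Y_{jk})$ is unbiased for $\delta_{ij}^2$ and has variance at most $C\delta_{ij}^2$, in every dimension.

### 2.3 Resolution under a Computational Budget

The estimator above takes exponential time in general. The next result says that in time $n^{O(T)}$, a neighborhood of $m$ points is worth

$$m_T=\min\{m,\ T+m^2/n\}$$

points. The term $T$ comes from search, and the term $m^2/n$ comes from PCA. With $r(m)=\max_i r_i(m)$, put

$$\rho^{(T)}(X)=\min\Big\{\operatorname{diam}X,\ \min_{1\le m\le n}\big[r(m)+\sigma(d/m_T)^{1/4}\big]\Big\}.$$

**Theorem 2.7.** *Let $d\ge n$, and let $T\in\{1,\dots,n\}$.*

1. *There is an estimator, running in time $n^{O(T)}d$ in real arithmetic, whose maximal error is at most $C\sqrt{\log n}\,\rho^{(T)}(X)$ with probability at least $1-n^{-2}$, for every $X$. For $T=1$ it uses only observed distances and principal components.*
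2. *Let the noise be Gaussian. For every $X$ and $\varepsilon\in(0,1]$ there is a random contraction $X'$ of $X$, independent of $N$ and of diameter $c\,\varepsilon\rho^{(T)}(X)$, such that every polynomial $f$ of degree at most $T$ satisfies*
$$|\mathbb Ef(X'+N)-\mathbb Ef(N)|\le\varepsilon\sqrt{\operatorname{Var}f(N)}.$$

The zero matrix is also a contraction of $X$, and any estimator with error below $\frac12\operatorname{diam}X'$ distinguishes it from $X'$. Part 2 shows that polynomials of degree $T$ do not separate these two cases. It is an unconditional statement about polynomials. For general algorithms it is only evidence, since the low-degree heuristic has known exceptions (Jia and Vijayaraghavan, 2026).

## 3 Learning with Recovered Neighbors

We now apply these results to the tasks that Vandaele et al. studied experimentally. The noise in this section is Gaussian.

**Role of Data Size.** Their hyperharmonic experiment spaces $n$ points evenly on a segment of length $\Lambda$, where $\Lambda^2\asymp d^{1-2/\alpha}$ and $\alpha>2$. Fix $\sigma$ and let $n\asymp d^\gamma$ with $0\le\gamma<1$. Then the phase shift lies at

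$$\alpha_*=\frac4{1+\gamma}.$$

For $\alpha>\alpha_*$, taking $m=\lceil\varepsilon n\rceil$ in (2) gives $\rho(X)\le2\varepsilon\Lambda+o(\Lambda)$ for every $\varepsilon\in(0,1)$. All distances are therefore recovered with error $o(\Lambda)$, and this remains true however the segment is bent.

For $\alpha<\alpha_*$, give the segment a random direction as in Lemma A.2. Exchanging any two points then changes the law of the data by a relative entropy of at most $n\Lambda^4/(\sigma^4d)\to0$. Every method therefore has success probability tending to $1/2$ on a given question, averaged over the two labelings of the candidates. For rotation-invariant methods this holds for every fixed direction. The case $\gamma=0$ gives, under Gaussian noise, one reason why none of these methods can work below $\alpha=4$.

**Dimensionality Reduction.** Let $X$ be a regular $k$-dimensional grid of side $\Lambda$, with $k$ fixed. Its contractions are the Lipschitz images of the grid, and $r(m)\asymp\Lambda(m/n)^{1/k}$ for $m\ge2$. Take $d\ge n$ and $\Lambda=\sigma d^{1/4}$, so that the fluctuations of the observed squared distances are as large as the squared diameter. Optimizing over $m$ gives

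$$\frac{\rho(X)}\Lambda\asymp\Big(\frac{\log n}n\Big)^{1/(k+4)},\qquad \frac{\rho^{(1)}(X)}\Lambda\asymp n^{-1/(2k+4)}.$$

So the PCA-based estimator improves on observed distances by a power of $n$. A further power of $n$ is statistically available, but polynomials of polylogarithmic degree do not reach it in the sense of Theorem 2.7.

**Clustering.** If $x_i$ belongs to a cluster of $m$ coinciding points, then $\rho_i\le\sigma\sqrt{\log n}+\sigma(d\log n/m)^{1/4}$. On the event of Corollary 2.2, $\hat\delta_{ij}=0$ within clusters, and $\hat\delta_{ij}>0$ whenever $\delta_{ij}>C(\rho_i+\rho_j)$. This gives the separation rate of Even et al. for each pair of clusters, whatever else the data set contains.

**Smooth Models.** Smoothness is not preserved by contraction, and richer stencils can exploit it. Let $t_1,\dots,t_n$ list a regular grid of $[0,1]^k$, corners included, in an unknown order. Let $\mathcal X_{k,\beta,\Lambda}$ consist of the ground truths $x_a=f(t_a)$, where $f:[0,1]^k\to\mathbb R^d$ has $\beta$-Hölder norm at most $\Lambda$. This means that its partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ have Euclidean norm at most $\Lambda$, and those of top order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $\Lambda$.

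**Corollary 3.1.** *For all $\beta>0$, with constants depending only on $k$ and $\beta$,*

$$e(\mathcal X_{k,\beta,\Lambda})\asymp\min\Big\{\Lambda,\ \sigma\sqrt{\log n}+\min\Big[\sigma(d\log n)^{1/4},\ \Lambda\Big(\frac{\sigma^4d\log n}{n\Lambda^4}\Big)^{\frac\beta{4\beta+k}}\Big]\Big\}.$$

No reach or injectivity condition on $f$ is required.

## 4 Discussion and Conclusion

Observed neighbors can be random while the true neighbors are still recoverable. What decides recovery is the number of true neighbors at each scale. Formula (2) captures this up to absolute constants for every class closed under contraction, and knowing the class in advance gains only a constant factor.

The results have three limitations. We assume sub-Gaussian noise of known, common variance, which is stronger than the fourth-moment condition of Vandaele et al. The converse is for Gaussian noise, and Remark 2.6 shows that it cannot hold for every law. Finally, the optimal estimator is not efficient, and our computational trade-off is matched only for $d\ge n$ and against low-degree polynomials.

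## A Theorems and Proofs

By rescaling, we take $\sigma=1$. For fixed $w\in\mathbb R^n$, the entries of $N^\top w$ are independent and sub-Gaussian, with variance $\|w\|^2$. Hence, for fixed $z\in\mathbb R^d$ and $t>0$,

$$\mathbb Ee^{\langle N^\top w,z\rangle}\le e^{\kappa^2\|w\|^2\|z\|^2/2}, \tag{3}$$

$$P\Big(\big|\|N^\top w\|^2-d\|w\|^2\big|>C\|w\|^2(\sqrt{dt}+t)\Big)\le2e^{-t}. \tag{4}$$

The second bound is Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1).

For a fixed pair $i\ne j$, write

$$v=x_i-x_j,\qquad \zeta=\xi_i-\xi_j,\qquad y=v+\zeta,\qquad Q=\|v\|^2+2\langle v,\zeta\rangle.$$

For $s\in\mathbb R^n$, define

$$u_s=Y^\top s,\qquad \ell_s(z)=\|z-u_s\|^2-d\|s\|^2,\qquad a_s=\|X^\top s-v\|^2.$$

Expanding the squares gives

$$\ell_s(z)=\|z-X^\top s\|^2-2\langle N^\top s,z-X^\top s\rangle+\big(\|N^\top s\|^2-d\|s\|^2\big), \tag{5}$$

$$\|y\|^2-\ell_s(y)=Q-\ell_s(v)+2\langle\zeta,u_s-v\rangle. \tag{6}$$

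### A.1 Proof of Theorem 2.1

We first describe one run of the estimator. Fix an integer $1\le M\le n/4$ and a partition of $[n]\setminus\{i,j\}$ into possibly empty batches $I_1,\dots,I_{4M}$. Put

$$\tau(M)=B^2\big(\sqrt{dL/M}+L\big),\qquad \eta=\frac L{64\kappa^2\tau(M)}.$$

Note that $e^L\ge\max\{n,7\}$.

Let $\mathcal S$ be the set of averages $(w_1+\dots+w_M)/M$ of stencils with pairwise disjoint supports inside $I_1\cup\dots\cup I_{2M}$. Zero stencils are allowed. Then $|\mathcal S|\le e^{ML}$, and $\|s\|^2\le B^2/M$ for all $s\in\mathcal S$.

Let $\pi_0$ be uniform on $\mathcal S$. For $t=1,\dots,2M$, let $\mathcal W_t$ be the set of stencils supported in $I_{2M+t}$, and define

$$\pi_t(s)=\frac{\pi_{t-1}(s)}2+\frac1{2|\mathcal W_t|}\sum_{w\in\mathcal W_t}\frac{\pi_{t-1}(s)\,e^{-\eta\ell_s(Y^\top w)}}{\sum_{s'}\pi_{t-1}(s')\,e^{-\eta\ell_{s'}(Y^\top w)}}. \tag{7}$$

Each $\pi_t$ is a probability distribution. With $\bar\pi$ the average of $\pi_0,\dots,\pi_{2M-1}$, the run outputs

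$$F=\|y\|^2+\frac1\eta\log\sum_{s\in\mathcal S}\bar\pi(s)\,e^{-\eta\ell_s(y)}.$$

**Lemma A.1.** *Fix the partition and $r\ge0$. With probability at least $1-n^{-10}$, both of the following hold.*

1. *$F\le Q+C\tau(M)$.*
2. *If all but at most $M$ batches support an $r$-copy of $(i,j)$, then $F\ge Q-180r^2-C\tau(M)$.*

*Proof.* Write $\tau=\tau(M)$.

*Step 1: uniform control of the averages.* Apply (4), and the tail bound implied by (3), to the two noise terms in (5), each at failure level $2e^{-(M+15)L}$. Take a union bound over $s\in\mathcal S$ and $z\in X^\top\mathcal W$. Outside probability $e^{-12L}$, we get

$$\big|\|N^\top s\|^2-d\|s\|^2\big|\le C\tau,\qquad |\langle N^\top s,z-X^\top s\rangle|\le CB\sqrt L\,\|z-X^\top s\|.$$

Call this event $E$. It depends only on the first $2M$ batches. On $E$,

$$\tfrac12\|z-X^\top s\|^2-C\tau\le\ell_s(z)\le2\|z-X^\top s\|^2+C\tau \tag{8}$$

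for all these $s$ and $z$. This includes $z=v=X^\top(e_i-e_j)$.

Put $\theta=2\eta^2\kappa^2B^2$. By (3), every stencil $w$ and every fixed $z$ satisfy

$$\mathbb Ee^{\pm2\eta\langle N^\top w,z\rangle}\le e^{\theta\|z\|^2}. \tag{9}$$

From $\tau\ge B^2L$ we get $\theta\le\eta/32$. From $\tau^2\ge B^4dL/M$ we get $\theta dB^2/M\le L$. Also $\eta\tau\le L$. Since $\|u_s-v\|^2=\ell_s(v)+d\|s\|^2$, inequality (8) gives, on $E$,

$$\theta\|u_s-v\|^2\le\eta a_s/16+CL. \tag{10}$$

*Step 2: $\bar\pi$ gives weight to accurate averages.* Assume the hypothesis of part 2. At least $M$ of the first $2M$ batches support an $r$-copy. The average $s_*$ of $M$ such copies lies in $\mathcal S$ and has $a_{s_*}\le r^2$. There is also a set $G$ of $M$ steps $t$ with an $r$-copy $w_t\in\mathcal W_t$. These choices do not depend on the noise.

For $t\in G$, let

$$Z_t=\sum_s\pi_{t-1}(s)\exp\big(\eta\ell_{s_*}(Y^\top w_t)-\eta\ell_s(Y^\top w_t)\big).$$

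Keeping only the term $w_t$ in (7) shows that $\pi_t(s_*)\ge\pi_{t-1}(s_*)/(2e^LZ_t)$ for $t\in G$. At the other steps, $\pi_t(s_*)\ge\pi_{t-1}(s_*)/2$. Therefore

$$1\ge\pi_{2M}(s_*)\ge e^{-2ML}\,4^{-M}\prod_{t\in G}Z_t^{-1}.$$

For every outcome of the noise, it follows that

$$\max_{t\in G}Z_t\ge e^{-3L}. \tag{11}$$

Now put $z_t=X^\top w_t$ and $\zeta_t=N^\top w_t$. Then

$$\ell_{s_*}(Y^\top w_t)-\ell_s(Y^\top w_t)=\ell_{s_*}(z_t)-\ell_s(z_t)+2\langle\zeta_t,u_s-u_{s_*}\rangle.$$

Since $\|z_t-v\|\le r$, inequalities (8) and (10) give, on $E$,

$$\ell_{s_*}(z_t)\le8r^2+C\tau,\qquad \ell_s(z_t)\ge\frac{a_s}4-\frac{r^2}2-C\tau,$$

$$\theta\|u_s-u_{s_*}\|^2\le\frac{\eta(a_s+r^2)}8+CL.$$

The vector $\zeta_t$ is independent of the earlier batches, which determine $E$, $\pi_{t-1}$ and all $u_s$. By (9), on $E$,

$$\mathbb E[Z_t\mid\text{earlier batches}]\le e^{9\eta r^2+CL}\sum_s\pi_{t-1}(s)\,e^{-\eta a_s/8}.$$

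By Markov's inequality, outside probability $Me^{-13L}\le e^{-12L}$, no $Z_t$ exceeds $e^{13L}$ times its conditional mean. Combining this with (11) and $\bar\pi\ge\pi_{t-1}/(2M)\ge e^{-L}\pi_{t-1}$ yields

$$\sum_s\bar\pi(s)\,e^{-\eta a_s/8}\ge e^{-9\eta r^2-CL}. \tag{12}$$

*Step 3: the query.* Define

$$H^\pm=\sum_s\bar\pi(s)\exp\big(-\eta a_s/2\pm2\eta\langle\zeta,u_s-v\rangle\big).$$

The vector $\zeta=N^\top(e_i-e_j)$ is independent of all batches. By (9) and (10), the conditional means of $H^\pm$ are at most $e^{CL}$ on $E$. After enlarging $C$, both $H^\pm$ are at most $e^{CL}$ outside a further probability $2e^{-12L}$.

By (6),

$$e^{\eta(F-Q)}=\sum_s\bar\pi(s)\exp\big(-\eta\ell_s(v)+2\eta\langle\zeta,u_s-v\rangle\big).$$

By (8), this is at most $e^{CL}H^+$. Since $L/\eta=64\kappa^2\tau$, part 1 follows.

For part 2, apply the Cauchy–Schwarz inequality with (8), and then Jensen's inequality:

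$$e^{\eta(F-Q)}H^-\ \ge\ e^{-CL}\Big(\sum_s\bar\pi(s)e^{-5\eta a_s/4}\Big)^2\ \ge\ e^{-CL}\Big(\sum_s\bar\pi(s)e^{-\eta a_s/8}\Big)^{20}.$$

Part 2 now follows from (12). The total failure probability is at most $4e^{-12L}\le n^{-10}$. ∎

*Proof of Theorem 2.1.* For each pair and each $M\le n/4$, make $J=\lceil20\log n\rceil\le n^3$ runs. In each run, assign the indices to the $4M$ batches independently and uniformly. For a sufficiently large constant $C_1$, let $\widehat D_{ij}$ be the maximum of all values $F-C_1\tau(M)$ and of the raw estimate

$$\|y\|^2-2d-C_1\big(\sqrt{dL}+L\big).$$

Since $\|y\|^2-2d-Q=\|\zeta\|^2-2d$, inequality (4) puts the raw estimate between $Q-2C_1(\sqrt{dL}+L)$ and $Q$, outside probability $n^{-10}$. Together with part 1 of Lemma A.1, this gives $\widehat D_{ij}\le Q$.

Let $m$ attain the minimum in $\tau_{ij}$. If $m\le3$, the raw estimate gives the lower bound in (1). Otherwise take $M=\lfloor m/4\rfloor\ge m/8$ and $r=R_{ij}(m)$. A batch keeps each index with probability $1/(4M)\ge1/m$, so it lacks an $r$-copy with probability at most $1/8$. By Markov's inequality, a partition satisfies the hypothesis of part 2 with probability at least $1/2$. Outside probability $2^{-J}$, some run therefore gives

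$$\widehat D_{ij}\ge Q-180r^2-C\tau(M)\ge Q-C\tau_{ij}.$$

There are at most $n^6/8$ runs in total, so all failure probabilities sum to less than $n^{-3}$. ∎

Using only $M\le T/4$ proves the same statement with the minimum in $\tau_{ij}$ restricted to $m\le T$. That version takes time $|\mathcal W|^{O(T)}d$.

### A.2 Proof of Corollary 2.2

We first convert (1) into a bound on distances. By (3), outside probability $n^{-3}$, all pairs satisfy $|\langle v,\zeta\rangle|\le h\|v\|$ with $h=C\sqrt{\log n}$. Then (1) gives

$$(\delta_{ij}-h)^2-h^2-C\tau_{ij}\le\widehat D_{ij}\le(\delta_{ij}+h)^2.$$

Hence $\hat\delta_{ij}=\big((\widehat D_{ij})_+^{1/2}-h\big)_+$ satisfies

$$\big(\delta_{ij}-3h-C\sqrt{\tau_{ij}}\big)_+\le\hat\delta_{ij}\le\delta_{ij}. \tag{13}$$

In particular, its error is at most $\operatorname{diam}X$.

Take $\mathcal W=\{0\}\cup\{e_a-e_b\}$, so that $B^2=2$ and $L\le2\log n$. We claim that for every $m'\in[n]$,

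$$\tau_{ij}\le\big(r_i(m')+r_j(m')\big)^2+C\big(\sqrt{d\log n/m'}+\log n\big). \tag{14}$$

If $m'\le7$, use $m=1$. Otherwise use $m=\lfloor(m'-2)/3\rfloor\ge\max\{2,m'/7\}$. The balls of radii $r_i(m')$ and $r_j(m')$ around $x_i$ and $x_j$ each hold at least $3m$ indices outside $\{i,j\}$. The kept indices meet both balls with probability at least $1-2e^{-3}>7/8$. If $a$ and $b$ are kept indices in the respective balls, then $e_a-e_b$ is an $(r_i(m')+r_j(m'))$-copy. This proves (14).

Finally, let $m'$ be the smaller of the minimizers defining $\rho_i$ and $\rho_j$. The radii are nondecreasing, so (14) gives $\tau_{ij}\le C(\rho_i+\rho_j)^2$. Now apply (13). ∎

### A.3 Proof of Theorem 2.4

The noise is now Gaussian. Fix $r>0$, and let $\mu$ be uniform on $\{\pm r/\sqrt d\}^d$. For $\varphi\in[0,1]^n$, let $P_\varphi$ be the law of $\varphi\mu^\top+N$.

**Lemma A.2.** *Suppose that $\varphi$ has at most $m$ nonzero entries, and that $\varphi'$ arises from it by exchanging two entries. Then*

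$$\mathrm{KL}(P_\varphi\|P_{\varphi'})\le\min\{r^2,\ mr^4/d\}.$$

*Proof.* Put $u=r\varphi/\sqrt d$ and $u'=r\varphi'/\sqrt d$. Under $P_\varphi$ the columns are independent, each with density $z\mapsto e^{-\|u\|^2/2}\cosh\langle u,z\rangle$ relative to the standard Gaussian. Since $\|u\|=\|u'\|$, the relative entropy of one column is

$$\Psi(\|u\|^2)-\Psi(\langle u,u'\rangle),\qquad\text{where }\Psi(t)=\mathbb E\log\cosh(t+\|u\|Z),\quad Z\sim\mathcal N(0,1).$$

We have $\Psi'(0)=0$, $\Psi''\le1$ and $\Psi'\le1$. Also $0\le\langle u,u'\rangle\le\|u\|^2$. The relative entropy of one column is therefore at most

$$\tfrac12\|u-u'\|^2\min\{1,\|u\|^2\}\le\frac{r^2}d\min\Big\{1,\frac{mr^2}d\Big\}.$$

Summing over the $d$ columns proves the claim. ∎

**Lemma A.3.** *Suppose that $\varphi\in[0,1]^n$ takes both values $0$ and $1$, has at most $m$ nonzero entries, and $\min\{r^2,mr^4/d\}\le\frac1{100}\log n$. For every method there are a rearrangement $\varphi'$ of $\varphi$ and a vector $\mu$ of norm $r$ such that, on the ground truth $\varphi'\mu^\top$, the method errs on some question of gap at least $r/2$ with probability at least $1/3$.*

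*Proof.* Pick one index with value $0$ and one with value $1$. At least half of the other $n-2$ values lie within $1/2$ of one of these two values. Call the corresponding index $b$, and call the other one $p$. Let $H$ consist of $p$ and the indices $a\notin\{b,p\}$ with $|\varphi_a-\varphi_b|\le1/2$. Then $|H|\ge\max\{2,n/2\}$.

For $a\in H$, let $\varphi^a$ be $\varphi$ with entries $a$ and $p$ exchanged. In the ground truth $\varphi^a\mu^\top$, point $a$ is at distance $r$ from point $b$. All other points of $H$ are within $r/2$ of point $b$. Correct answers to all questions of gap at least $r/2$ therefore identify $a$.

Let $a$ be uniform on $H$. By Lemma A.2, $\mathrm{KL}(P_{\varphi^a}\|P_\varphi)\le\frac1{100}\log n$. If $n\le16$, Pinsker's inequality bounds the probability of identifying $a$ by

$$\frac1{|H|}+\sqrt{\frac{\log n}{200}}<\frac23.$$

If $n>16$, Fano's inequality bounds it by

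$$\frac{\frac1{100}\log n+\log2}{\log(n/2)}<\frac23.$$

Some fixed choice of $a$ and $\mu$ thus has error probability at least $1/3$. ∎

*Proof of Theorem 2.4.* Let $i$ maximize $\rho_i$. Put $r=\rho(X)/25$ and

$$\varphi_a=\big(1-\|x_a-x_i\|/r\big)_+. \tag{15}$$

Then $\varphi_i=1$. Some point is at distance at least $\frac12\operatorname{diam}X\ge r$ from $x_i$, so $\varphi$ also takes the value $0$. Since $r|\varphi_a-\varphi_b|\le\|x_a-x_b\|$, all ground truths in Lemma A.3 are contractions of $X$.

Let $m$ be the number of nonzero entries of $\varphi$. Then $r_i(m)\le r$, so

$$25r\le\rho_i\le\sqrt{\log n}+r+(d\log n/m)^{1/4}.$$

Hence $12r\le\max\{\sqrt{\log n},(d\log n/m)^{1/4}\}$. This implies the hypothesis of Lemma A.3, which completes the proof. ∎

### A.4 Proof of Theorem 2.7

*Part 1.* Put $L=\log n$ and $\lambda=\sqrt{dn}$, so that $n\le\lambda\le d$. Fix a pair $(i,j)$ and $3\le m\le n$. Let $X_A,N_A,Y_A$ be the submatrices with rows in $A=[n]\setminus\{i,j\}$. Vectors in $\mathbb R^A$ are extended by zero.

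Put $K=\lfloor n/m\rfloor$ and $q=\min\{2K,n-2\}$. Let $V$ be the span of the top $q$ eigenvectors of $Y_AY_A^\top$, and define

$$F_m=\max\big\{\|y\|^2-\ell_s(y):\ s\in V,\ \|s\|^2\le6/m\big\},\qquad \tau'_m=\lambda/m+\sqrt{dL/m}+L.$$

Computing $F_m$ means optimizing a quadratic over a ball, which takes polynomial time. We show that, outside probability $n^{-10}$,

$$Q-C\big(r(m)^2+\tau'_m\big)\le F_m\le Q+C\tau'_m. \tag{16}$$

Let $P$ project onto the row space of $X$, which has dimension at most $n$. Let $P'$ project onto the span of $v$ and $Y_A^\top V$. This space has dimension at most $q+1$ and is independent of $\zeta$. The unit sphere in dimension $t$ has a $\frac14$-net of size at most $9^t$. Applying (3) and (4) on such nets gives, outside probability $n^{-10}$,

$$\|N_AN_A^\top-dI\|\le C\lambda,\qquad \|N_AP\|^2\le Cn,\qquad \|P'\zeta\|^2\le C(q+L).$$

By (5), for all $s\in\mathbb R^A$ and $z\in\{0,v\}$,

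$$\tfrac12\|z-X^\top s\|^2-C\lambda\|s\|^2\le\ell_s(z)\le2\|z-X^\top s\|^2+C\lambda\|s\|^2. \tag{17}$$

For feasible $s$, this gives $\|u_s-v\|^2\le2a_s+Cd/m$. Using $q\le2n/m$, we obtain

$$2|\langle\zeta,u_s-v\rangle|\le C\sqrt{q+L}\,\sqrt{a_s+d/m}\le a_s/2+C\tau'_m.$$

By (6) and (17), the objective at $s$ lies between $Q-3a_s-C\tau'_m$ and $Q+C\tau'_m$. To prove (16), it remains to find a feasible $s$ with $a_s\le C(r(m)^2+\lambda/m)$.

Choose a maximal set of ground truth points with pairwise distances above $2r(m)$. The closed balls of radius $r(m)$ around them are disjoint, and each holds at least $m$ points. So there are at most $K$ of them. Hence $X_A$ is a matrix of rank at most $K$ plus a matrix of squared Frobenius norm at most $4nr(m)^2$. Its squared singular value of index $2K+1$ is thus at most

$$\frac{4nr(m)^2}{K+1}\le4mr(m)^2.$$

Note that $\ell_s(0)=s^\top(Y_AY_A^\top-dI)s$. The min-max principle and (17) with $z=0$ now give

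$$\|X^\top s\|^2\le\big(16mr(m)^2+C\lambda\big)\|s\|^2\qquad\text{for all }s\in\mathbb R^A\text{ with }s\perp V. \tag{18}$$

This is trivial if $q=n-2$.

Take the uniform probability vector on $m-2$ indices of $A$ within distance $r(m)$ of $x_i$. Subtract the corresponding vector for $x_j$, and call the result $s_0$. Then $\|s_0\|^2\le2/(m-2)\le6/m$ and $a_{s_0}\le4r(m)^2$. The projection $s$ of $s_0$ onto $V$ is feasible. Applying (18) to $s_0-s$ gives $a_s\le C(r(m)^2+\lambda/m)$, which proves (16).

Now take the maximum of all values $F_m-C\tau'_m$ and of the estimator of Appendix A.1 with stencils $\{0\}\cup\{e_a-e_b\}$, restricted to $M\le T/4$. The proof of (14) uses only $m\le m'$. So, outside probability $2n^{-3}$, this maximum satisfies (1) with $\tau_{ij}$ replaced by

$$\min\Big\{\min_{m\le T}\big[r(m)^2+\sqrt{dL/m}+L\big],\ \min_{m\ge3}\big[r(m)^2+\tau'_m\big]\Big\}. \tag{19}$$

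For every $m$, we have $m_T\le2\max\{\min(m,T),\,m^2/n\}$ and $d/m_T\ge1$. If $m\le2$ or $\min(m,T)\ge m^2/n$, evaluate the first minimum at $\min(m,T)$. Otherwise evaluate the second at $m$. In both cases (19) is at most $C\big(r(m)^2+L\sqrt{d/m_T}\big)$. The conversion (13) finishes part 1.

*Part 2.* We may assume $\operatorname{diam}X>0$. Put $r=c\,\varepsilon\rho^{(T)}(X)$ with $c\le1/2$. Choose $i$ to minimize the number $m$ of points at distance less than $r$ from $x_i$. Then $r(m)\le r$, so $\rho^{(T)}(X)\le r+(d/m_T)^{1/4}$. Hence

$$m_Tr^4/d\le(2c\varepsilon)^4. \tag{20}$$

Define $\varphi$ by (15), and let $\psi$ be $\varphi$ minus its mean. Put $X'=(\Pi\psi)\mu^\top$, where $\Pi$ is a uniform permutation matrix and $\mu$ is independent of it and distributed as in Appendix A.3. This is a contraction of $X$ with diameter $r$.

We use two published results.

- If $X''$ is an independent copy of $X'$, then (Kunisky et al., 2019, Theorem 2.6)
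$$\sup_{1\le\deg f\le T}\frac{(\mathbb Ef(X'+N)-\mathbb Ef(N))^2}{\operatorname{Var}f(N)}=\sum_{t=1}^T\frac{\mathbb E\langle X',X''\rangle^t}{t!}.$$
- If $S=\sum_a c_{a\pi(a)}$, with all $c_{ab}\in[0,1]$ and $\pi$ a uniform permutation, then (Chatterjee, 2007, Proposition 1.1)
$$P(|S-\mathbb ES|\ge t)\le2\exp\Big(-\frac{t^2}{4\mathbb ES+2t}\Big).$$

Take $S=\langle\varphi,\Pi\varphi\rangle$ and $U=S-\mathbb ES=\langle\psi,\Pi\psi\rangle$. Then $\langle X',X''\rangle$ has the law of $U\langle\mu,\mu'\rangle$, with $U,\mu,\mu'$ independent.

We have $\mathbb ES\le m^2/n$ and $|U|\le m$. The tail of $U$ is therefore bounded by both $2e^{-t^2/(4m^2/n+2t)}$ and $2e^{-t^2/(6m)}$. Integrating gives, for $p\le T$,

$$\mathbb EU^{2p}\le\big(Cp\min\{m,\ p+m^2/n\}\big)^p\le(Cp\,m_T)^p.$$

The odd moments of $\langle\mu,\mu'\rangle$ vanish, and

$$\mathbb E\langle\mu,\mu'\rangle^{2p}\le\frac{(2p)!}{2^pp!}\Big(\frac{r^4}d\Big)^p.$$

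Since $p!\ge(p/e)^p$, the supremum above is at most $\sum_{p\ge1}(Cm_Tr^4/d)^p$. By (20), this is at most $\varepsilon^2$ for a small absolute constant $c$. ∎

### A.5 Proof of Corollary 3.1

Constants may now depend on $k$ and $\beta$. Define $h_*$ by $nh_*^k(\Lambda h_*^\beta)^4=d\log n$. The last expression in the claimed rate is then $\Lambda h_*^\beta$.

*Upper bound.* Fix $q$ nodes in the open unit cube at which interpolation by polynomials of degree less than $\beta$ is uniquely solvable. By continuity, there are small disjoint cubes around these nodes with the following property. Interpolation remains uniquely solvable for any choice of one point in each cube, and the Lagrange polynomials are bounded on $[0,1]^k$ by a constant $C_0\ge1$.

Consider the vectors with at most $q$ nonzero entries, all in $n^{-\lceil\beta\rceil}\mathbb Z\cap[-C_0,C_0]$. Let $\mathcal W$ consist of all differences of two such vectors. Then $B\le C$ and $L\le C\log n$.

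Let $C_2n^{-1/k}\le h\le1$, with $C_2$ large. Rescale the configuration of small cubes into a cube of side $h$ in $[0,1]^k$ that contains $t_i$, and do the same for $t_j$. Each of the $2q$ small cubes holds at least $cnh^k$ grid points other than $t_i,t_j$. Take $m=\lfloor c'nh^k\rfloor\ge2$ with $c'$ small. The kept indices then meet all these cubes with probability at least $7/8$.

Lagrange weights reproduce the Taylor polynomials of $f$, so they reproduce $x_i$ and $x_j$ within $C\Lambda h^\beta$. Rounding the weights toward zero adds at most $2q\Lambda n^{-\beta}\le C\Lambda h^\beta$. Thus $R_{ij}(m)\le C\Lambda h^\beta$. By Theorem 2.1 and (13), the error is at most

$$C\Big(\Lambda h^\beta+\Big(\frac{d\log n}{nh^k}\Big)^{1/4}+\sqrt{\log n}\Big).$$

Take $h=h_*$ if it is admissible. If $h_*<C_2n^{-1/k}$, then $\Lambda h_*^\beta\ge c(d\log n)^{1/4}$. If $h_*>1$, then $\Lambda h_*^\beta>\Lambda$. These two cases, and the other terms of the rate, are covered by two bounds that always hold. The choice $m=1$ gives error at most $C((d\log n)^{1/4}+\sqrt{\log n})$, and (13) gives error at most $\operatorname{diam}X\le2\Lambda$.

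*Lower bound.* Fix a smooth function $\chi:\mathbb R^k\to[0,1]$ supported in the open unit ball, with $\chi(0)=1$. Let $r$ be $c$ times the claimed rate, and put $h=(r/(c_1\Lambda))^{1/\beta}$. Choose first $c_1$ and then $c$ small. Then $h\le1$, and $f(t)=\chi(t/h)\mu$ has Hölder norm at most $\Lambda$ whenever $\|\mu\|=r$.

The profile $\varphi_a=\chi(t_a/h)$ takes the values $1$ and $0$ at opposite corners of the grid. It has $m\le C(1+nh^k)$ nonzero entries. Either $r\le2c\sqrt{\log n}$, or $r\le2c\min\{(d\log n)^{1/4},\Lambda h_*^\beta\}$. In the second case, $mr^4\le Cc^4d\log n$. For small $c$, Lemma A.3 applies in both cases and gives $e(\mathcal X_{k,\beta,\Lambda})\ge r/4$. ∎
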